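# On a coupling inequality for positively and negatively dependent random variables with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be positively or negatively associated. Suppose that for each $k$ the absolute Hoeffding covariances of $X_k$ with the other variables have a finite sum $r_k$. We construct independent variables $X_k^*$, distributed as $X_k$, such that $E(\sum a_k(X_k-X_k^*))^2\le 2\sum a_k^2r_k$ for all finite linear combinations at once. No moments are assumed. The inequality comes from a representation of $X-X^*$ by a forward and a backward martingale. For strictly stationary positively associated sequences with finite variance and summable covariances $c(m)$, we deduce a martingale approximation and Strassen's almost sure invariance principle. If the variables are also bounded and $\sum m^{p-2}c(m)<\infty$ with $2<p<3$, the error in the invariance principle is $o(n^{1/p})$. A family of examples shows that this condition is sharp.

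*Mathematics Subject Classification:* 60E15, 60F15, 60F17, 60G42.

*Key words and phrases:* positive and negative dependence, Hoeffding covariance, coupling, martingale approximation, strong invariance principle.

## 1. Introduction

Uncorrelated associated random variables (r.v.'s) are independent, and much of their limit theory rests on quantitative forms of this fact. Those forms compare distribution functions, characteristic functions or expectations of suitable test functions. In this paper we compare the variables themselves.

For two r.v.'s put
$$H_{X,Y}(x,y)=P(X\le x,\ Y\le y)-P(X\le x)P(Y\le y).$$
Following Lehmann [13], the pair is positively or negatively quadrant dependent (PQD, NQD) if $H_{X,Y}\ge0$ or $H_{X,Y}\le0$, respectively. In either case the Hoeffding covariance
$$\operatorname{Cov}_H(X,Y)=\iint H_{X,Y}(x,y)\,dx\,dy \tag{1}$$
is defined. It equals $\operatorname{Cov}(X,Y)$ for square integrable r.v.'s.

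A sequence is positively associated (PA) if any two bounded nondecreasing functions of finitely many of its terms have nonnegative covariance [10]. It is negatively associated (NA) if this covariance is nonpositive whenever the functions depend on disjoint sets of terms [12]. We need only the following condition, with $s=1$ or $s=-1$:
$$s\operatorname{Cov}\big(f(X_i),\,g(X_{i+1},\dots,X_n)\big)\ge0 \tag{2}$$
for all $i<n$ and all bounded coordinatewise nondecreasing $f,g$ (cf. [23]). PA sequences satisfy (2) with $s=1$, and NA sequences with $s=-1$. For two variables, (2) is quadrant dependence. We write
$$c_{ij}=|\operatorname{Cov}_H(X_i,X_j)|,\qquad r_k=\sum_{j\ne k}c_{kj}.$$

For associated r.v.'s with bounded densities, $\sup|H_{X,Y}|$ was bounded by a multiple of $\operatorname{Cov}^{1/3}(X,Y)$ in [1] and [22], and an optimal estimate was found by Demichev [9]. Matuła [16] proved the cube root bound for quadrant dependent pairs without any moments, and a linear bound for integer valued pairs. His example of a finite Hoeffding covariance consists of two independent heavy tailed variables with a common bounded summand added. This suggests a question: is every sequence satisfying (2), with finite $r_k$, a square integrable perturbation of an independent sequence? We show that it is, with bounds that do not depend on the number of variables.

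The closest earlier results are the following. Newman [19] bounded the difference of the characteristic functions by covariances. Expectations of supermodular functions were compared in [6] and [23], and total variation bounds for sums of integer valued r.v.'s were given in [4]. Bołbotowski and Bouchitté [2], [3] expressed the second order Zolotarev distance through a common majorant of two laws in the convex order, and used this to bound the Wasserstein distance. For finitely many square integrable variables, their bound and the supermodular comparison already give (12) below with the constant 2. Our construction is direct and keeps a martingale structure in the index of the sequence. It uses elementary transfers of mass, as in Tchen [27], and forward and backward martingales, as in Lyons and Zheng [15].

As an application we study strong approximation of PA sequences. The central limit theorem and the weak invariance principle hold under finite variance and summable covariances [19], [21]. The almost sure results known to us need more. The laws of the iterated logarithm in [7] and [14] require additional assumptions. Strong invariance principles with error $O(n^{1/2-\varepsilon})$, for some $\varepsilon>0$, were proved by Yu [28] under exponential decay of covariances and by Bulinski and Shashkin [5] under power decay. We obtain Strassen's principle under Newman's assumptions alone, and the sharp condition for the rate $o(n^{1/p})$, $2<p<3$, in the bounded case. A condition of the same form, with other dependence coefficients in place of covariances, appears in Merlevède and Rio [17].

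## 2. Inequalities

We may enlarge the probability space whenever necessary. Series of r.v.'s in this section converge in $L^2$. A finite sequence is treated as an infinite one by appending zeros. We first detach one variable from all the others.

**Lemma 1.** *Let $s=\pm1$, and let $Y=(Y_0,Y_1,\dots)$ satisfy*
$$s\operatorname{Cov}(f(Y_0),g(Y_1,\dots,Y_n))\ge0$$
*for all $n$ and all bounded nondecreasing $f,g$. Suppose that the numbers $c_j=|\operatorname{Cov}_H(Y_0,Y_j)|$, $j\ge1$, are summable. Then there are a sequence $Y'$ with law $\mathcal L(Y_0)\otimes\mathcal L((Y_j)_{j\ge1})$ and r.v.'s $\xi_j,\eta_j$, $j\ge1$, such that*
$$Y_0+\sum_j\xi_j=Y_0'+\sum_j\eta_j,\qquad Y_j-s\xi_j=Y_j'+s\eta_j, \tag{3}$$
$$E(\xi_j\mid Y)=0,\qquad E(\eta_j\mid Y')=0, \tag{4}$$
*and, for all finitely supported $(a_j)$,*
$$E\Big(\sum a_j\xi_j\Big)^2\le\frac12\sum a_j^2c_j,\qquad E\Big(\sum a_j\eta_j\Big)^2\le\frac12\sum a_j^2c_j. \tag{5}$$

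PROOF. Replacing $Y_j$ by $-Y_j$ for $j\ge1$ reduces the case $s=-1$ to $s=1$. So let $s=1$.

*Step 1. Decomposition into squares.* Suppose first that $Y=(Y_0,\dots,Y_n)$ takes values in a finite box $Q$ of the lattice $\delta\mathbb Z^{n+1}$. Let $\mu$ be its law. Put $R=(Y_1,\dots,Y_n)$ and $\nu=\mathcal L(Y_0)\otimes\mathcal L(R)$. For a lattice square contained in $Q$, with sides parallel to the basis vectors $e_0$ and $e_j$, define a signed measure $\square_{j,x}$ by
$$\int F\,d\square_{j,x}=F(x)+F(x+\delta e_0+\delta e_j)-F(x+\delta e_0)-F(x+\delta e_j).$$
We claim that there are weights $w_{j,x}\ge0$ with
$$\mu-\nu=\sum_{j,x}w_{j,x}\square_{j,x},\qquad \delta^2\sum_xw_{j,x}=\operatorname{Cov}(Y_0,Y_j). \tag{6}$$

Given $F:Q\to\mathbb R$, put $g_t(y)=F(t+\delta,y)-F(t,y)$ and $p_t=P(Y_0>t)$. Telescoping in the first coordinate gives
$$\int F\,d(\mu-\nu)=\sum_t\operatorname{Cov}\big(I_{[Y_0>t]},g_t(R)\big)=\sum_tp_t(1-p_t)\,E\big(g_t(R_t^+)-g_t(R_t^-)\big).$$
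Here $t$ runs over the lattice values with $0<p_t<1$, and $R_t^+$, $R_t^-$ have the conditional laws of $R$ given $Y_0>t$ and $Y_0\le t$.

By assumption the first law stochastically dominates the second. Strassen's theorem [26] therefore lets us take $R_t^+\ge R_t^-$ coordinatewise. Join $R_t^-$ to $R_t^+$ by an increasing lattice path. A step from $y$ to $y+\delta e_j$ changes $g_t$ by $\int F\,d\square_{j,(t,y)}$. The paths do not depend on $F$, so the first identity in (6) follows. The second follows on integrating $x_0x_j$.

*Step 2. A Markov chain.* Fix $0<\varepsilon<1$, and let $u$ be the uniform law on $Q$. Put
$$\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon u,\qquad \nu^\varepsilon=(1-\varepsilon)\nu+\varepsilon u.$$
Starting from $\mu^\varepsilon$, subtract the measures $(1-\varepsilon)N^{-1}w_{j,x}\square_{j,x}$ one at a time, going through the whole list $N$ times. This produces $\mu_0=\mu^\varepsilon,\mu_1,\dots,\mu_T=\nu^\varepsilon$, where
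$$\mu_{t-1}-\mu_t=v_t\square_{j_t,x_t},\qquad v_t\ge0.$$
After each complete round the measure is a convex combination of $\mu^\varepsilon$ and $\nu^\varepsilon$, so all its atoms are at least $\varepsilon/|Q|$. During a round each atom changes by at most $N^{-1}\sum w_{j,x}$. Hence, for large $N$, every $\mu_t$ is a probability measure.

We couple $U_{t-1}\sim\mu_{t-1}$ and $U_t\sim\mu_t$ as follows. Let $z$ be the centre of the $t$-th square and let $j=j_t$. With probability $2v_t$, choose $\alpha_t,\beta_t$ independently and uniformly in $\{-\delta/2,\delta/2\}$, and set
$$U_{t-1}=z+\alpha_t(e_0+e_j),\qquad U_t=z+\beta_t(e_0-e_j).$$
The remaining parts of $\mu_{t-1}$ and $\mu_t$ are the same nonnegative measure. On this part take $U_{t-1}=U_t$ and $\alpha_t=\beta_t=0$. In both cases
$$U_{t-1}+\beta_t(e_0-e_j)=U_t+\alpha_t(e_0+e_j). \tag{7}$$
Moreover,
$$E(\beta_t\mid U_{t-1})=E(\alpha_t\mid U_t)=0,\qquad E\alpha_t^2=E\beta_t^2=v_t\delta^2/2.$$

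Join these couplings into a Markov chain: given the past, draw $(U_t,\alpha_t,\beta_t)$ from its conditional law given $U_{t-1}$. Then $\beta_t$ has mean zero given $U_0$ and all earlier steps. Given $U_t$, the later steps are independent of the first $t$ steps. Hence $\alpha_t$ has mean zero given $U_t$ and all later steps. In particular the $\beta_t$ are orthogonal, and so are the $\alpha_t$. Put
$$\xi_j=\sum_{t:\,j_t=j}\beta_t,\qquad \eta_j=\sum_{t:\,j_t=j}\alpha_t.$$
Summing (7) gives (3), with $U_0,U_T$ in place of $Y,Y'$, and (4) holds for this pair too. By (6) and orthogonality, (5) holds with $c_j=\operatorname{Cov}(Y_0,Y_j)$.

*Step 3. Passage to the limit.* For general $Y$, truncate $Y_0,\dots,Y_n$ at the levels $\pm n$. The covariance of the truncated $Y_0$ and $Y_j$ is the integral of $H_{Y_0,Y_j}$ over $[-n,n]^2$, so it is at most $c_j$. Round the truncated variables down to a lattice of mesh $\delta\le1/n$, so fine that these covariances are at most $c_j+n^{-2}$. Both operations are nondecreasing and so preserve the hypothesis. Apply Steps 1 and 2 with $\varepsilon=1/n$, and set all coordinates beyond $n$ equal to zero.

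As $n\to\infty$, the laws of $U_0$ and $U_T$ converge to the required laws of $Y$ and $Y'$. The variables $\xi_j$, $\eta_j$, $\xi=\sum\xi_j$ and $\eta=\sum\eta_j$ are bounded in $L^2$. Thus the joint laws of all these variables are tight in a countable product of real lines. Take a subsequential weak limit.

Fatou's lemma gives (5). It also gives
$$E\Big(\xi-\sum_{j\le m}\xi_j\Big)^2\le\frac12\sum_{j>m}c_j,$$
and likewise for $\eta$. So $\xi=\sum\xi_j$ and $\eta=\sum\eta_j$ still hold, and (3) passes to the limit. For bounded continuous $h$, the equalities $E\xi_jh(U_0)=E\eta_jh(U_T)=0$ pass to the limit by uniform integrability. This proves (4). □

**Theorem 1.** *Let $X=(X_k)_{k\ge1}$ satisfy (2), and let $r_k<\infty$ for every $k$. There are independent r.v.'s $X_k^*$, distributed as $X_k$, and r.v.'s $\xi_{ij},\eta_{ij}$, $i<j$, with the following properties.*

(i) *For every $k$,*
$$X_k+\sum_{j>k}\xi_{kj}-s\sum_{i<k}\xi_{ik}=X_k^*+\sum_{j>k}\eta_{kj}+s\sum_{i<k}\eta_{ik}. \tag{8}$$

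(ii) *The rows of $\xi$ are forward, and those of $\eta$ backward, martingale differences:*
$$E\big(\xi_{ij}\mid X,\ (\xi_{kl})_{k<i}\big)=0,\qquad E\big(\eta_{ij}\mid X^*,\ (\eta_{kl})_{k>i}\big)=0. \tag{9}$$
*Also, $X_i^*$ is independent of $(X_k^*,\eta_{kl})_{k>i}$.*

(iii) *Whenever $\sum_{i<j}a_{ij}^2c_{ij}<\infty$,*
$$E\Big(\sum_{i<j}a_{ij}\xi_{ij}\Big)^2\le\frac12\sum_{i<j}a_{ij}^2c_{ij}, \tag{10}$$
*and the same bound holds for $\eta$.*

(iv) *If $X$ is strictly stationary, then so is the sequence*
$$\big(X_i^*,(\xi_{i,i+m})_{m\ge1},(\eta_{i,i+m})_{m\ge1}\big)_{i\ge1}.$$

PROOF. Put $V^0=X$. Suppose that $V^{i-1}=(V_j^{i-1})_{j\ge i}$ has been constructed and has the law of $(X_j)_{j\ge i}$. Apply Lemma 1 to $Y=V^{i-1}$, and write $Y'=(X_i^*,V^i)$. Given everything constructed so far, draw
$$\Theta_i=\big(X_i^*,V^i,(\xi_{ij})_{j>i},(\eta_{ij})_{j>i}\big)$$
from its conditional law given $V^{i-1}$. Then $V^i$ has the law of $(X_j)_{j>i}$, so the construction continues. By (3),
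$$X_k=V_k^{k-1}+s\sum_{i<k}(\xi_{ik}+\eta_{ik}),\qquad V_k^{k-1}=X_k^*+\sum_{j>k}(\eta_{kj}-\xi_{kj}).$$
This is (8). The first part of (9) follows from (4) and the construction.

Let $\mathcal G_i=\sigma(V^i,\Theta_{i+1},\Theta_{i+2},\dots)$. These $\sigma$-fields decrease. Given $V^i$, the $\sigma$-field $\mathcal G_i$ is independent of $\Theta_i$. Since $X_i^*$ is independent of $V^i$, it is independent of $\mathcal G_i$. By induction, $X_1^*,\dots,X_i^*$ and $\mathcal G_i$ are mutually independent for every $i$. Consequently
$$E(\eta_{ij}\mid X_1^*,\dots,X_i^*,\mathcal G_i)=E(\eta_{ij}\mid X_i^*,\mathcal G_i)=E(\eta_{ij}\mid X_i^*,V^i)=0.$$
This proves (ii) and the independence of the $X_k^*$.

By (9), different rows of $\xi$ are orthogonal, and so are different rows of $\eta$. Hence (5) implies (iii). In the stationary case we use the same joint law from Lemma 1 at every step. The resulting Markov chain is stationary, which gives (iv). □

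*Remark 1.* Take $s=1$. On the right of (8), each pair of independent variables receives a common summand $\eta_{ij}$, as in the example in [16, Remark 1]. On the left, each pair of the original variables exchanges an amount $\xi_{ij}$. These two operations lead to the same sequence. For $s=-1$ their roles are interchanged.

**Theorem 2.** *Under the assumptions of Theorem 1, the coupling constructed there satisfies*
$$E\Big(\sum_ka_k(X_k-X_k^*)\Big)^2\le2\sum_ka_k^2r_k \tag{11}$$
*for all finitely supported $(a_k)$. If the sequence consists of $n\ge2$ variables, then also*
$$\sum_{k=1}^nE(X_k-X_k^*)^2\le\Big(1+\sqrt{1-2/n}\Big)\sum_{k=1}^nr_k. \tag{12}$$

PROOF. By (8),
$$\sum_ka_k(X_k-X_k^*)=\sum_{i<j}(a_i+sa_j)\eta_{ij}-\sum_{i<j}(a_i-sa_j)\xi_{ij}. \tag{13}$$
By (10), the second moment of this expression is at most
$$\sum_{i<j}c_{ij}\big((a_i+a_j)^2+(a_i-a_j)^2\big)=2\sum_ka_k^2r_k.$$

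For (12), put $c=\sum_{i<j}c_{ij}=\frac12\sum r_k$ and
$$D=X-X^*=\sum_{i<j}\eta_{ij}(e_i+se_j)-\sum_{i<j}\xi_{ij}(e_i-se_j).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the line spanned by $(1,\dots,1)$. Then $\Pi(e_i-e_j)=0$ and $|\Pi(e_i+e_j)|^2=4/n$. Applying (10) in each coordinate, we obtain
$$E|\Pi D|^2\le\frac{2c}n,\qquad E|D-\Pi D|^2\le\Big(\sqrt c+\sqrt{c(1-2/n)}\Big)^2.$$
These two bounds add up to (12). □

*Remark 2.* Inequality (12) is sharp for $n=2$. Let $X_1=X_2$ be a Bernoulli variable with parameter $p$. In every coupling, the left side of (12) is at least $P(X_1^*\ne X_2^*)=2p(1-p)=r_1+r_2$. For $n\ge3$ the best constant therefore lies between 1 and $1+\sqrt{1-2/n}$. We have not determined it.

Condition (2) cannot be weakened to pairwise quadrant dependence. Three pairwise independent r.v.'s have all $r_k=0$, but they need not be independent.

**Corollary 1.** *Let $X_1,\dots,X_n$ satisfy (2), and let $r=\sum r_k<\infty$. The Prokhorov distance, for the Euclidean metric, between their joint law and the product of its marginals is at most $(2r)^{1/3}$. If the variables are integer valued, the total variation distance is at most $2r$.*

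PROOF. By (12), $P(|X-X^*|\ge a)\le2r/a^2$. Take $a=(2r)^{1/3}$ and $a=1$, respectively. □

For $n=2$ and quadrants, Corollary 1 gives the orders of the bounds in Theorems 1 and 2 of [16]. The corollary applies to all Borel sets and in every dimension.

## 3. Applications

In this section $(X_n)_{n\ge1}$ is strictly stationary. We write
$$c(m)=c_{1,1+m},\qquad S_n=X_1+\dots+X_n,\qquad S_n^*=X_1^*+\dots+X_n^*.$$
We shall use the Rademacher–Menshov inequality in the following form [18]. If $w_k\ge0$ and $E(\sum_{k\in I}D_k)^2\le\sum_{k\in I}w_k$ for all intervals $I\subset\{1,\dots,n\}$, then
$$E\max_{k\le n}(D_1+\dots+D_k)^2\le(\log_22n)^2\sum_{k\le n}w_k. \tag{14}$$

Our first application is a martingale approximation of the kind introduced by Gordin [11]. It holds on an enlarged space and needs no moments.

**Theorem 3.** *Suppose that (2) holds and $\sum c(m)<\infty$. There is a strictly stationary sequence $(X_i^*,d_i)$, in which the $X_i^*$ are independent copies of $X_1$, such that*
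$$S_n=S_n^*+d_1+\dots+d_n+R_n, \tag{15}$$
$$Ed_1^2\le2\sum_mc(m),\qquad ER_n^2\le2\sum_m\min(m,n)c(m)=o(n).$$
*The $d_i$ are reverse martingale differences if $s=1$, and martingale differences if $s=-1$. If $s=1$ and $EX_1=0$, then the variables $X_i^*+d_i$ are also reverse martingale differences. For both signs,*
$$E(S_n-S_n^*)^2\le4n\sum_mc(m),\qquad S_n-S_n^*=o(\sqrt n\log^2n)\quad\text{a.s.} \tag{16}$$

PROOF. Put $d_i=2\sum_{j>i}\eta_{ij}$ if $s=1$, and $d_i=-2\sum_{j>i}\xi_{ij}$ if $s=-1$. Formula (13) with $a_k=I_{[k\le n]}$ gives (15), where
$$R_n=-s\sum_{i\le n<j}(\xi_{ij}+\eta_{ij}).$$
Exactly $\min(m,n)$ pairs in this sum satisfy $j-i=m$. The bounds on $d_1$ and $R_n$ now follow from (10). Stationarity and the martingale properties follow from parts (iv) and (ii) of Theorem 1.

Since $r_k\le2\sum c(m)$, inequality (11) gives the first part of (16). By (14),
$$E\max_{n\le2^j}(S_n-S_n^*)^2=O(j^22^j).$$
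Chebyshev's inequality and the Borel–Cantelli lemma give the second part. □

*Remark 3.* By (16), limit theorems for independent variables whose norming is large enough carry over directly. For example, let $X_1$ be in the domain of attraction of a stable law of index less than 2. Then the normalized partial sum process converges in Skorokhod's $J_1$ topology to the same Lévy process as in the independent case. Stable limits under other conditions on the dependence were studied in [8].

For NA sequences with finite variance, $\sum c(m)$ is always finite [20]. So Theorem 3 applies to all of them.

We now turn to approximation by Brownian motion.

**Theorem 4.** *Let $(X_n)$ be strictly stationary and PA, with $EX_1=0$ and*
$$\sigma^2=EX_1^2+2\sum_mc(m)<\infty.$$

(a) *On an enlarged space there is a standard Brownian motion $W$ such that*
$$S_n-\sigma W(n)=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}$$
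*In particular, the Hartman–Wintner and Strassen laws of the iterated logarithm hold.*

(b) *If $X_1$ is bounded and $\sum m^{p-2}c(m)<\infty$ for some $2<p<3$, then $W$ can be chosen so that*
$$S_n-\sigma W(n)=o(n^{1/p})\quad\text{a.s.}$$

PROOF. We use three known results.

- Newman's central limit theorem [19]: $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$.
- The maximal inequality of Newman and Wright [21] for centered PA variables: for $x>0$,
$$P\Big(\max_{k\le n}|S_k|\ge x+\sqrt{2ES_n^2}\Big)\le2P(|S_n|\ge x). \tag{17}$$
- Sakhanenko's inequality [24] (see also [25]): independent centered r.v.'s $Z_1,\dots,Z_L$ can be coupled with independent centered normal r.v.'s $G_1,\dots,G_L$ of the same variances so that, with an absolute constant $C$,
$$E\max_{l\le L}\Big|\sum_{k\le l}(Z_k-G_k)\Big|^4\le C\sum_{k\le L}EZ_k^4. \tag{18}$$

We may assume $\sigma>0$. In case (a) put $p=2$. Below, $C$ denotes constants that may depend on the law of the sequence and on $p$. Note that
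$$0\le\sigma^2h-ES_h^2=2\sum_m\min(m,h)c(m). \tag{19}$$
This is $o(h)$ in case (a). In case (b) it is at most $Ch^{3-p}$, because $\min(m,h)\le m^{p-2}h^{3-p}$.

For $j\ge8$, divide $I_j=(2^j,2^{j+1}]$ into $L_j$ consecutive blocks of length $h_j$, both numbers being powers of 2. Put $x_j=2^{j/p}$, and make the following choices.

- In case (a), take $j^2\le L_j<2j^2$ and $b_j=x_j\sqrt{\log j}$.
- In case (b), fix $\beta$ with $1/p<\beta<4/p-1$, and take $2^{\beta j}\le h_j<2^{\beta j+1}$ and $b_j=x_j$.

In both cases $h_j=o(x_j^2)$ and $\sum_j2^jh_jx_j^{-4}<\infty$. In case (b), since $\beta>1/p$,
$$\sum_jj^2L_jh_j^{3-p}x_j^{-2}<\infty. \tag{20}$$
Call a sequence of r.v.'s $\Delta_j$ *negligible* if $\sum_jP(|\Delta_j|>\varepsilon b_j)<\infty$ for every $\varepsilon>0$.

*Step 1. Tails of the block sums.* Choose an even convex function $\Psi\in C^4$ with $\Psi(t)=t^4$ for $|t|\le1$. For $|t|\ge2$ require $\Psi''(t)=0$ in case (a), and $\Psi''(t)=12$ in case (b). Then $\Psi^{(4)}$ is bounded. Also, $\Psi(t)$ is comparable to $\min(t^4,|t|)$ in case (a), and to $\min(t^4,t^2)$ in case (b). We claim that
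$$\sum_jL_j\,E\Psi(S_{h_j}/x_j)<\infty. \tag{21}$$

Summing geometric series, and then integrating twice, gives
$$\sum_jx_j^{p-2}\Psi''(t/x_j)\le C|t|^{p-2},\qquad \sum_jx_j^p\Psi(t/x_j)\le C|t|^p, \tag{22}$$
where $|t|^0=1$.

Let $A=S_{2^\ell}$, $B=S_{2^{\ell+1}}-S_{2^\ell}$ and $H_\ell=H_{A,B}\ge0$. Let $(A',B')$ be an independent copy of $(A,B)$, and put $\varphi(t)=\Psi(t/x)$. The quantity
$$\varphi(A+B)+\varphi(A'+B')-\varphi(A+B')-\varphi(A'+B)$$
equals
$$\iint\varphi''(y+z)\big(I_{[y<A]}-I_{[y<A']}\big)\big(I_{[z<B]}-I_{[z<B']}\big)\,dy\,dz.$$
Taking expectations, we find
$$E\varphi(A+B)-E\varphi(A+B')=\iint\varphi''(y+z)H_\ell(y,z)\,dy\,dz.$$

By Taylor's formula, the function $a\mapsto E\varphi(a+B')-\varphi(a)$ has second derivative at most $\frac12\|\varphi^{(4)}\|_\infty EB^2$ in absolute value. A second use of Taylor's formula gives
$$E\varphi(A+B')\le E\varphi(A)+E\varphi(B)+\tfrac14\|\varphi^{(4)}\|_\infty EA^2\,EB^2.$$
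Thus $u_\ell=2^{-\ell}E\Psi(S_{2^\ell}/x)$ satisfies
$$u_{\ell+1}\le u_\ell+C2^\ell x^{-4}+2^{-\ell}x^{-2}\iint\Psi''\Big(\frac{y+z}x\Big)H_\ell(y,z)\,dy\,dz.$$

Take $x=x_j$ and iterate up to $2^\ell=h_j$. Multiply by $2^j=x_j^p$ and sum over $j$. By (22), the series in (21) is at most
$$CE|X_1|^p+C\sum_j2^jh_jx_j^{-4}+C\sum_\ell2^{-\ell}\iint|y+z|^{p-2}H_\ell(y,z)\,dy\,dz.$$
In case (b), $H_\ell$ vanishes outside $[-C2^\ell,C2^\ell]^2$. In both cases,
$$\iint H_\ell=\operatorname{Cov}(A,B)\le\sum_{m<2^{\ell+1}}mc(m).$$
Since $p<3$, the last term above is therefore at most
$$C\sum_\ell2^{\ell(p-3)}\sum_{m<2^{\ell+1}}mc(m)\le C\sum_mm^{p-2}c(m)<\infty.$$
This proves (21).

*Step 2. Independent block sums.* Let $Y_{jk}$ be the sum over the $k$-th block of $I_j$. These variables, listed in their natural order, are PA. We couple them with independent copies $Y_{jk}^*$ and put
$$D_j(l)=\sum_{k\le l}(Y_{jk}-Y_{jk}^*).$$

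In case (b), apply Theorem 2 to the $Y_{jk}$. The covariances of $Y_{jk}$ with the other block sums add up to at most $2\sum_m\min(m,h_j)c(m)\le Ch_j^{3-p}$. By (11), (14) and (20), $\max_l|D_j(l)|$ is negligible.

In case (a), apply Theorem 2 to the normalized variables $Y_{jk}/b_j$. The sum of their covariances over all unordered pairs is $\sum_mc(m)w_m$. Here $w_m$ is the sum of $(b_jb_{j'})^{-1}$ over those $i$ for which $i\in I_j$ and $i+m\in I_{j'}$ lie in different blocks. We check that $w_m$ is bounded.

Put $J=\lceil\log_2m\rceil$. Since $b_{j'}\ge\sqrt{m/2}$, the indices $j\le J$ contribute at most $\sqrt{2/m}\sum_{j\le J}2^{j/2}\le C$. For $j>J$ there are at most $\min(2^j,mL_j)$ relevant values of $i$, and $b_{j'}\ge b_j$. These indices contribute at most
$$\sum_{j>J,\ j\ge8}\frac{\min(1,2j^22^{J-j})}{\log j}.$$
The terms with $j-J\le4\log_2(J+2)$ have a bounded sum, because of the denominator. For the other terms, with $k=j-J$, we have $j^22^{-k}\le k^22^{-k/2}$. Hence $w_m\le C$.

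The normalized variables thus have a finite total covariance, and (11) yields
$$\sum_jb_j^{-2}\max_lED_j(l)^2<\infty.$$
Consequently, for every fixed power $K$ of 2, the maximum of $|D_j(l)|$ over the $K$ multiples of $L_j/K$ is negligible. Only $j$ with $L_j\ge K$ are considered here. The coupling does not depend on $K$.

*Step 3. Normal block sums.* Put $\bar Y_{jk}=Y_{jk}^*I_{[|Y_{jk}^*|\le x_j]}$ and $\tau_j^2=\operatorname{Var}\bar Y_{jk}$. By (21),
$$\sum_{j,k}x_j^{-1}E|Y_{jk}^*-\bar Y_{jk}|<\infty,\qquad \sum_{j,k}x_j^{-4}E\bar Y_{jk}^4<\infty.$$
The first bound shows that truncation and recentering have a negligible total effect in $I_j$. Apply (18) to the recentered truncated variables, independently for each $j$. We obtain independent standard normal r.v.'s $N_{jk}$ such that
$$\max_l\Big|\sum_{k\le l}(Y_{jk}^*-\tau_jN_{jk})\Big|$$
is negligible.

Replacing $\tau_j$ by $\sigma\sqrt{h_j}$ adds a Gaussian random walk of total variance
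$$v_j=L_j\big(\tau_j-\sigma\sqrt{h_j}\big)^2\le2L_jE\big(S_{h_j}^2I_{[|S_{h_j}|>x_j]}\big)+2L_j\big(\sigma^2h_j-ES_{h_j}^2\big).$$
In case (b), (19), (20) and (21) give $\sum v_j/x_j^2<\infty$. The maximum of the walk is then negligible by Kolmogorov's inequality.

In case (a), the variables $S_h^2/h$ are uniformly integrable, by the central limit theorem and (19). Hence $v_j=o(2^j)$. The probability that the maximum of the walk exceeds $\varepsilon b_j$ is at most $4\exp(-\varepsilon^22^j\log j/(2v_j))$, which is summable.

Join the couplings of Steps 2 and 3 along their common marginal. Let $W$ be a Brownian motion whose increments over the blocks are $\sqrt{h_j}N_{jk}$, and put
$$T_j(n)=S_{2^j+n}-S_{2^j}-\sigma\big(W(2^j+n)-W(2^j)\big),\qquad 0\le n\le2^j.$$
We have proved that the maximum of $|T_j(n)|$ over the multiples of $g_j$ is negligible. Here $g_j=2^j/K$ in case (a), and $g_j=h_j$ in case (b).

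*Step 4. Oscillations between grid points.* In case (b), (17), (21) and $h_j=o(x_j^2)$ give
$$\sum_jL_jP\Big(\max_{n\le h_j}|S_n|>\varepsilon x_j\Big)<\infty\qquad\text{for every }\varepsilon>0.$$
The largest oscillation of $W$ within a block of $I_j$ is a.s. $O(\sqrt{jh_j})$. This is $o(x_j)$, because $\beta<2/p$. Thus $\max_n|T_j(n)|=o(b_j)$ a.s.

In case (a),
$$P\Big(\sup_{t\le g_j}|W(t)|>2b_j/\sqrt K\Big)\le4j^{-2}.$$
Since $T_j(g_j)$ is negligible, stationarity gives
$$\sum_jP\big(|S_{g_j}|\ge3\sigma b_j/\sqrt K\big)<\infty.$$
By (17),
$$\sum_jP\Big(\max_{n\le g_j}|S_n|\ge4\sigma b_j/\sqrt K\Big)<\infty.$$
There are only $K$ grid intervals in $I_j$, so
$$\limsup_jb_j^{-1}\max_n|T_j(n)|\le6\sigma/\sqrt K\quad\text{a.s.}$$
Letting $K\to\infty$, we again obtain $\max_n|T_j(n)|=o(b_j)$ a.s.

The numbers $b_j$ grow geometrically. Adding the errors over $j$ proves both assertions. □

*Remark 4.* The covariance condition in (b) is sharp. Let $(\ell_i)_{i\in\mathbb Z}$ be i.i.d. nonnegative integer valued r.v.'s with $E\ell_0^2<\infty$ and $0<P(\ell_0=0)<1$. Let $Z_n=1$ if $\ell_i>n-i$ for some $i\le n$, and $Z_n=0$ otherwise. The $Z_n$ are nondecreasing functions of independent variables, so $X_n=Z_n-EZ_n$ is a bounded stationary PA sequence.

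Put $\pi_k=P(\ell_0\ge k)$ and $q=P(Z_0=0)=\prod_{k\ge1}(1-\pi_k)>0$. Then
$$c(m)=q\prod_{k\le m}(1-\pi_k)-q^2\asymp\sum_{k>m}\pi_k.$$
Thus $\sigma^2<\infty$, and $\sum m^{p-2}c(m)<\infty$ if and only if $E\ell_0^p<\infty$.

If $E\ell_0^p=\infty$, then a.s. $\ell_i\ge\lceil i^{1/p}\rceil$ for infinitely many $i>0$. For each such $i$, the sum $S_n$ increases by at least $qi^{1/p}$ over an interval of length $\lceil i^{1/p}\rceil$. The increments of any Brownian motion over these intervals are a.s. $O(i^{1/(2p)}\sqrt{\log i})$. So the conclusion of (b) fails.

Within this family, and for $2<p<3$, the condition in (b) is therefore necessary as well as sufficient. Our argument does not give the rate $o(n^{1/p})$ for $p\ge3$.
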